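# LIMITS OF SECOND AND HIGHER ORDER OPTIMALITY CONDITIONS FOR A BOTTLENECK CONTROL PROBLEM OF A WEAKLY SINGULAR INTEGRAL EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Volterra equation with a positive kernel of Abel type, singular of order $\alpha\in(0,1)$, is controlled under the bottleneck constraint $0\le u\le c+\gamma y$. We ask how many derivatives of the nonlinearity along a reference pair are needed to decide quadratic growth. For merely continuous data, even all derivatives together do not suffice, although a linearized Slater condition holds and bounded multipliers exist. For smooth nonlinearities and $\sigma$-Hölder data with $\sigma\le1-\alpha$, the answer under the Slater condition is $\lfloor2+\alpha/\sigma\rfloor$. For the same data and nonlinearities, the second order sufficient condition of Rösch and Tröltzsch extends to finitely additive multipliers if and only if $\sigma>\alpha$.

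**Keywords:** Optimal control, weakly singular integral equation, bottleneck constraints, quadratic growth, no-gap conditions, counterexample

**AMS subject classification:** 49K21, 49K20, 90C48

# 1 Introduction

We study the limits of local optimality tests for the problem

$$(P)\quad\begin{cases}\min\ J(u)=F(y,u)=\displaystyle\int_0^T f(t,y(t),u(t))\,dt\\[2mm] y(t)=y_0(t)+\displaystyle\int_0^t k(t,s)\,b(s,y(s),u(s))\,ds,\\[2mm] 0\le u(t)\le c(t)+\gamma(t)y(t)\quad\text{a.e. on }[0,T],\end{cases}$$

with control $u\in L^\infty(0,T)$ and state $y\in C[0,T]$.

Rösch/Tröltzsch [12] give a second order condition for (P) that is sufficient for quadratic growth when the Lagrange multipliers are bounded functions. They aim at a condition close to the necessary ones, and they doubt that a similar result holds for multipliers in $(L^\infty)^*$. This suggests two questions. Can their condition be sharpened until it characterizes quadratic growth? Can the boundedness of the multipliers be dropped?

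The first question has a negative answer, even if derivatives of arbitrary order are admitted. Theorem 1 gives two problems whose nonlinearities agree to infinite order along a common stationary pair with bounded multipliers. The pair is a global minimum with quadratic growth for one problem, and it is not a local minimum for the other.

For $\sigma$-Hölder data with $\sigma\le1-\alpha$, a finite order suffices under a Slater condition. The critical exponent is

$$m=2+\frac{\alpha}{\sigma}.$$

Let $\Delta$ denote the distance from the reference pair. A perturbation of $b$ of size $o(\Delta^m)$ leaves the quadratic growth constant unchanged (Theorem 2), while one of size $O(\Delta^m)$ can destroy local optimality (Theorem 1). For such data and locally Lipschitz $b''$, the second question has a positive answer exactly when $m<3$ (Theorem 3). Boundary control of the heat equation with $\frac12$-Hölder data is the borderline case $m=3$.

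The effect arises where the width $c+\gamma y$ of the bottleneck reaches zero, which the assumptions of [12] permit. At distance $\tau$ from such a time, the kernel amplifies a remainder by $\tau^{-\alpha}$, whereas the constraint confines the control to a range of length $\tau^\sigma$. These factors balance when $(m-2)\sigma=\alpha$.

For integral equations with regular kernels and state constraints, Bonnans/de la Vega/Dupuis [2] characterize quadratic growth by second derivatives under structural assumptions. For parabolic problems with mixed constraints and regular multipliers, see Rösch/Tröltzsch [13], Khanh/Kien [10] and Khanh [9]. Sufficient conditions with measures as multipliers are given by Casas/de los Reyes/Tröltzsch [3] and Casas/Mateos/Rösch [4] for equations in which the control enters linearly. Dmitruk/Osmolovskii [6] treat first order conditions for nonregular mixed constraints.

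The abstract no-gap conditions of Christof/Wachsmuth [5] use a curvature functional of the feasible set itself, so our results do not contradict them. The counterexamples of Dunn [7] and Wachsmuth [14] concern particular second order conditions. Ours exclude every characterization based on derivatives of $b$ along the reference pair. We know of no earlier result of this kind for (P). In controllability theory, a cubic control term that defeats a quadratic obstruction appears in Beauchard/Marbach [1].

We impose the following assumptions throughout.

(A1) $f$ and $b$ are measurable in $t$ and $C^2$ in $(y,u)$. On bounded sets, they and their derivatives up to order two are bounded and uniformly continuous in $(y,u)$, uniformly in $t$. Moreover, $b_y$ is globally bounded, $b_y\ge0$ and $b_u\ge0$.

(A2) $k(t,s)=a(t,s)(t-s)^{-\alpha}$, where $0<\alpha<1$ and $a$ is positive and Lipschitz on $\{0\le s\le t\le T\}$.

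(A3) $y_0,c,\gamma$ are continuous, $c>0$ and $\gamma\ge0$.

These imply the assumptions of [12]. Where indicated, we also assume

(H$_\sigma$) $y_0,c,\gamma\in C^{0,\sigma}[0,T]$, where $0<\sigma\le1-\alpha$.

The bound $1-\alpha$ is the Hölder exponent that the integral term has for bounded controls.

# 2 Preliminary results

We write $\|\cdot\|_q$ for the norm of $L^q(0,T)$, $r_\pm=\max\{\pm r,0\}$, and

$$(K\varphi)(t)=\int_0^tk(t,s)\varphi(s)\,ds,\qquad(R\varphi)(t)=\int_0^t(t-s)^{-\alpha}\varphi(s)\,ds.$$

The two kernels are comparable. Both operators are bounded on every $L^q$, and they map $L^q$ into $L^\infty$ for $q>1/(1-\alpha)$. Estimating $k(t',s)-k(t,s)$ shows that $K:L^\infty\to C^{0,1-\alpha}$ is bounded. By [12, Lemmas 1 and 2], the control-to-state map $S:L^\infty\to C[0,T]$ is well defined and of class $C^1$.

We use the singular Gronwall inequality (see [8]) in the following form.

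**Lemma 1** *For every $M>0$, the kernel of $\sum_{n\ge1}M^nR^n$ is at most $C(t-s)^{-\alpha}$. For nonnegative $\varphi,\psi\in L^1$,*

$$\varphi\le\psi+MR\varphi\ \Rightarrow\ \varphi\le\psi+CR\psi,\qquad\varphi\le R\psi+MR\varphi\ \Rightarrow\ \varphi\le CR\psi.$$

*The same holds for the adjoint $R^*$.*

**Proof:** The kernel of $R^n$ is $\Gamma(1-\alpha)^n(t-s)^{n(1-\alpha)-1}/\Gamma(n(1-\alpha))$. Summation gives the first claim, and in particular $R^2\le CR$ for the kernels. The implications follow by iteration. □

Consequently, $S$ is bounded on bounded sets of controls, and on such sets

$$|S(u_1)-S(u_2)|\le CR|u_1-u_2|.\tag{2.1}$$

Fix an admissible pair $(\bar y,\bar u)$ and put $S'=S'(\bar u)$ and $\bar w=c+\gamma\bar y$. For a second admissible pair $(y,u)$, let

$$h=u-\bar u,\quad z=y-\bar y,\quad\Delta=|h|+|z|,\quad w=c+\gamma y,\quad\varepsilon=\|h\|_\infty.$$

The widths $w,\bar w$ are continuous, hence nonnegative everywhere. Constants $C$ do not depend on $(y,u)$ as long as $\varepsilon\le1$. Lemma 1 and Taylor's formula give

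$$\|\Delta\|_q\le C\|h\|_q,\qquad|S'\varphi|\le CR|\varphi|,\qquad|z-S'h|\le CR(\Delta^2).\tag{2.2}$$

The constraints imply $|h|\le\max\{w,\bar w\}$, and therefore

$$\Delta\le\min\{w,\bar w\}+C\|z\|_\infty.\tag{2.3}$$

The next estimate is the source of the critical exponent.

**Lemma 2** *Assume (H$_\sigma$) and let $m=2+\alpha/\sigma$. For all admissible pairs with $\varepsilon\le1$,*

$$R(\Delta^m)\le C\,(w+\|h\|_2^2)\quad\text{on }[0,T].$$

**Proof:** The widths $w$ are uniformly bounded in $C^{0,\sigma}$. By (2.3), for almost all $s<t$,

$$\Delta(s)\le C\max\{w(t),\ \|z\|_\infty,\ (t-s)^\sigma\}.$$

If the last entry is the largest, then $\Delta(s)^{m-2}\le C(t-s)^\alpha$. In all cases,

$$\Delta(s)^m\le C\big(w(t)^m+\|z\|_\infty^m+(t-s)^\alpha\Delta(s)^2\big).$$

Integration against $(t-s)^{-\alpha}$ yields $R(\Delta^m)\le C(w^m+\|z\|_\infty^m+\|h\|_2^2)$. Here $w^m\le Cw$. Since $m\ge1+1/(1-\alpha)$, (2.1) gives $\|z\|_\infty^m\le C\|h\|_m^m\le C\|h\|_2^2$. □

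**Definition 1** *The growth constant of (P) at $\bar u$ is*

$$g(P)=\liminf\frac{J(u)-J(\bar u)}{\|u-\bar u\|_2^2}\in[-\infty,+\infty],$$

*where $u\ne\bar u$ is admissible and $\|u-\bar u\|_\infty\to0$. We put $g(P)=+\infty$ if $\bar u$ is isolated.*

Quadratic growth in the sense of [12] means $g(P)>0$. If $g(P)<0$, then $\bar u$ is not locally optimal in $L^\infty$, nor in any $L^q$.

For two nonlinearities we write $\tilde b-b=O(\Delta^m)$, or $o(\Delta^m)$, if this estimate holds uniformly in $t$ as $\Delta=|y-\bar y(t)|+|u-\bar u(t)|\to0$ with $u\ge0$.

# 3 Optimality system and an estimate of the adjoint state

The linearized Slater condition reads

(SL) There are $d\in L^\infty$ and $\rho>0$ with $\rho\le\bar u+d\le\bar w+\gamma S'd-\rho$ a.e.

For a measure $p\in C[0,T]^*$ and $\mu_1,\mu_2\in(L^\infty)^*$, the Lagrange functional is

$$L(y,u)=F(y,u)+\langle p,y-y_0-Kb(\cdot,y,u)\rangle-\langle\mu_1,u\rangle+\langle\mu_2,u-c-\gamma y\rangle.$$

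Put $K^*p(s)=\int_{(s,T]}k(t,s)\,dp(t)$, and let a bar denote evaluation along $(\bar y,\bar u)$. The first order system (FON) consists of

$$\langle p,\varphi\rangle=\langle\mu_2,\gamma\varphi\rangle+\int_0^T(\bar b_yK^*p-\bar f_y)\varphi\,dt\qquad\forall\varphi\in C[0,T],\tag{3.1}$$

$$\langle\mu_2-\mu_1,\psi\rangle=\int_0^T(\bar b_uK^*p-\bar f_u)\psi\,dt\qquad\forall\psi\in L^\infty,\tag{3.2}$$

$$\mu_1,\mu_2\ge0,\qquad\langle\mu_1,\bar u\rangle=\langle\mu_2,\bar w-\bar u\rangle=0.\tag{3.3}$$

We speak of *bounded multipliers* if $p\in C[0,T]$ and $\mu_i\in L^\infty$, as in [12].

**Definition 2** *Disjoint measurable sets $A_1,A_2$ are strongly active if, for some $\delta_0>0$,*

$$\langle\mu_i,\psi\rangle\ge\delta_0\int_{A_i}\psi\,dt\qquad\text{for all }0\le\psi\in L^\infty,\ i=1,2.$$

*Condition (SSC) holds if there are such sets and $\delta>0$ with $L''(\bar y,\bar u)[S'h,h]^2\ge\delta\|h\|_2^2$ for all $h\in L^\infty$ satisfying $h=0$ on $A_1$ and $h=\gamma S'h$ on $A_2$.*

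For bounded multipliers, the sets of [12, Definition 2], taken disjoint, are strongly active in this sense.

As for nonregular mixed constraints [6], the singular part of $p$ is carried by the set where the constraints degenerate. We need a quantitative version.

**Lemma 3** *Assume (H$_\sigma$) and (FON). Then $\Pi:=1+R^*|p|$ belongs to $L^q$ for $1\le q<1/\alpha$, and $\Pi\,\bar w^{\alpha/\sigma}\le C$ a.e.*

**Proof:** Minkowski's inequality gives the integrability. Let $E=\{\bar w=0\}$, and let $\varphi\ge0$ be continuous with support disjoint from $E$. Set $\psi=\varphi\bar u/\bar w$. The nonnegative functions $\psi$ and $\varphi-\psi$ are bounded by multiples of $\bar u$ and $\bar w-\bar u$, respectively. By (3.3) and (3.2),

$$\langle\mu_2,\varphi\rangle=\langle\mu_2-\mu_1,\psi\rangle\le C\int_0^T\Pi\varphi\,dt.$$

Now (3.1) shows that $|p|\le C\Pi\,dt$ outside $E$. If $\nu$ is the restriction of $|p|$ to $E$, then $\Pi\le1+R^*\nu+CR^*\Pi$. Lemma 1 gives $\Pi\le C(1+R^*\nu)$. Finally, $\bar w(s)^{\alpha/\sigma}\le C|t-s|^\alpha$ for every $t\in E$. □

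# 4 Problems that derivatives cannot distinguish

**Theorem 1** *Let $T>0$, a kernel satisfying (A2), and a real number $m\ge2+\alpha$ be given. There are problems $(P_+)$ and $(P_-)$ satisfying (A1)–(A3), with*

$$y_0=-1,\qquad\gamma=1,\qquad c(t)=1+(T-t)^{\alpha/(m-2)},$$

*which differ only in their nonlinearities $b_\pm$ and have a common admissible pair $(\bar y,\bar u)$ with the following properties.*

*(i) Both problems satisfy (SL), and both satisfy (FON) with the same bounded multipliers.*

*(ii) $b_+-b_-=O(\Delta^m)$.*

*(iii) In $(P_+)$, there is $\delta>0$ with $J(u)-J(\bar u)\ge\delta\|u-\bar u\|_2^2$ for all admissible $u$.*

*(iv) $g(P_-)<0$.*

*For integer $m$, the functions $b_\pm$ can be taken polynomial in $u$ on $u\ge0$. With a suitable continuous $c$ instead, there is one pair of problems, with $b_\pm$ of class $C^\infty$ in $(y,u)$, for which (i), (iii), (iv) hold and (ii) holds for every $m$.*

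We first describe a family of problems. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\omega(0)=0$, $\omega(1)=1$, and $\omega(\tau)/\tau$ nonincreasing. Let $B(\tau,u)$, $0\le\tau\le1$, be nondecreasing in $u$ and have the regularity in (A1). Take $\theta>1$ and $0<\ell_0\le\min\{1,T/3\}$.

Write $\tau=T-t$, set $y_0=-1$, $\gamma=1$, $c=1+\omega(\tau)$, and define:

| interval | $\bar u$ | $b$ | $f$ |
|---|---|---|---|
| $I_0=[0,T/3]$ | $0$ | $u$ | $k(T,t)\,u$ |
| $I_1=(T/3,T-\ell_0)$ | $0$ | $0$ | $u^2$ |
| $I_2=[T-\ell_0,T]$ | $\omega(\tau)$ | $B(\tau,u)-B(\tau,\omega(\tau))$ | $-\theta\,a(T,t)\,(u-\omega(\tau))^2$ |

Then (A1)–(A3) hold, $\bar y=-1$, $\bar w=\omega(\tau)$ and $J(\bar u)=0$. The system (FON) is satisfied with

$$p=0,\qquad\mu_2=0,\qquad\mu_1=k(T,\cdot)\chi_{I_0}.$$

Condition (SL) holds with $d=\frac12\omega(\ell_0)\chi_{I_0}+\rho$ and small $\rho$. Indeed, $S'd\ge\frac12\omega(\ell_0)K\chi_{I_0}\ge0$, the function $K\chi_{I_0}$ has a positive minimum on $I_2$, and $\bar w\ge\omega(\ell_0)$ elsewhere.

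For a control $u$, put $z_0=K(\chi_{I_0}u)$ and $x=z_0(T)$. Then

$$J(u)=x+\int_{I_1}u^2\,dt-\theta\int_{I_2}a(T,t)h^2\,dt.\tag{4.1}$$

**Lemma 4** *Suppose that, for some $\theta_1>\theta$ and all small $\tau>0$,*

$$B(\tau,\omega(\tau))-B(\tau,\omega(\tau)-r)\ge\theta_1\tau^\alpha r^2,\qquad0\le r\le\omega(\tau).\tag{4.2}$$

*Then property (iii) holds if $\ell_0$ is small enough.*

**Proof:** Let $u$ be any admissible control. On $I_0$ we have $0\le u\le\omega(T)+Ku$. Lemma 1 gives $u\le C$ there, and hence $0\le z_0\le M$ on $[0,T]$. Also $z_0\le C_0x$ on $[2T/3,T]$, since $k(t,s)/k(T,s)$ is bounded for these $t$ and $s\in I_0$. None of these constants depends on $u$ or $\ell_0$.

Let $\Lambda$ bound $B_u$ on $[0,1]\times[0,M+2]$, and put

$$\kappa=\Lambda\sup_{t\in I_2}\int_{T-\ell_0}^tk(t,s)\,ds.$$

Since $\kappa\to0$ as $\ell_0\to0$, we may assume $\kappa(M+1)\le\frac12$.

On $I_2$ the upper constraint reads $h\le z$. Thus $b\le\Lambda z_+$ wherever $z\le M+1$. We have $z(T-\ell_0)\le M$, and at a first time in $I_2$ with $z=M+1$ we would get $z\le M+\frac12$. So there is no such time. It follows that $Z=\max_{I_2}z_+$ satisfies $Z\le C_0x+\kappa Z$, whence $Z\le2C_0x$.

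By (4.2), $b\le\Lambda Z-\theta_1\tau^\alpha h_-^2$ on $I_2$. The width is nonnegative at the final time, so

$$0\le w(T)=z(T)\le x+\kappa Z-\theta_1\int_{I_2}a(T,t)h_-^2\,dt.$$

Moreover, $h_+^2\le Z^2\le Cx$ on $I_2$. Together these give

$$\theta\int_{I_2}a(T,t)h^2\,dt\le\Big(\frac{\theta}{\theta_1}+C\kappa+C\ell_0\Big)x\le(1-\delta_1)x$$

with some $\delta_1>0$, if $\ell_0$ is small. By (4.1), $J(u)\ge\delta_1x+\int_{I_1}h^2\,dt$. The claim follows, because $\int_{I_0}h^2\,dt$ and $\int_{I_2}h^2\,dt$ are both at most $Cx$. □

**Lemma 5** *Suppose that*

$$B(\tau,\omega(\tau))-B(\tau,0)=q(\tau):=\tau^\alpha\omega(\tau)^2,\qquad0\le\tau\le1.\tag{4.3}$$

*Then $g(P)<0$ for every $\ell_0$.*

**Proof:** Fix $\theta'\in(1,\theta)$ and $\eta>0$ with $(1+\eta)^3<\theta'$. For $0<\ell<\ell_0$, put $W=\int_0^\ell\omega(r)^2\,dr$ and $a_0=a(T,T)$. Define

$$u=\xi\ \text{ on }I_0,\qquad u=0\ \text{ on }(T-\ell,T],\qquad u=\bar u\ \text{ elsewhere},$$

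where the constant $\xi>0$ is chosen so that $x=\theta'a_0W$. Then $\xi=O(W)$, and $\|h\|_\infty\to0$ as $\ell\to0$.

On $[0,T-\ell]$ we have $z=z_0\ge0$, so the constraints hold there for small $\ell$. For $t=T-\tau$ with $0\le\tau<\ell$, we must show that

$$w(t)=\omega(\tau)+z_0(t)-\int_0^{\ell-\tau}a(t,t-r)\,r^{-\alpha}q(\tau+r)\,dr$$

is nonnegative. We have $q(\lambda r)\le\lambda^3q(r)$ for $\lambda\ge1$. Distinguishing $\tau\le\eta r$ from $\tau>\eta r$ gives

$$q(\tau+r)\le(1+\eta)^3q(r)+(1+1/\eta)^3q(\tau).$$

Furthermore, $q(\tau)\le\omega(\tau)$. As $\ell\to0$, we have $z_0(t)=(1+o(1))x$ and $a(t,t-r)=a_0+o(1)$, uniformly in the range considered. Hence

$$w(t)\ge(1-C_\eta\ell^{1-\alpha})\,\omega(\tau)+\big(\theta'-(1+\eta)^3+o(1)\big)a_0W\ge0$$

for small $\ell$, and $u$ is admissible. Finally, (4.1) gives

$$J(u)=(\theta'-\theta+o(1))\,a_0W,\qquad\|h\|_2^2=W+O(W^2).$$

Thus $g(P)\le(\theta'-\theta)a_0<0$. □

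**Proof of Theorem 1:** Property (i) holds for the whole family. For finite $m$, take $\omega=\omega(\tau)=\tau^{\alpha/(m-2)}$, so that $\omega^m=\tau^\alpha\omega^2$, and set

$$B_-(\tau,u)=u_+^m,\qquad B_+(\tau,u)=u_+^m-(\omega-u)_+^m.$$

Then (ii) holds and $B_-$ satisfies (4.3). For $r=s\omega$ with $0<s\le1$,

$$\frac{B_+(\tau,\omega)-B_+(\tau,\omega-r)}{\tau^\alpha r^2}=\frac{1-(1-s)^m+s^m}{s^2}\ge\frac1s+s^{m-2}\ge1+2^{2-m}.$$

The last step follows by considering $s\le\frac12$ and $s\ge\frac12$ separately. Choose $1<\theta<1+2^{2-m}$ and then $\ell_0$ as in Lemma 4. Lemmas 4 and 5 give (iii) and (iv).

For integer $m$, use $B_+=u_+^m-(\omega-u)^m$ instead. This changes nothing for $u\le\omega$. For $u>\omega$, the derivative is at least $m(u^{m-1}-(u-\omega)^{m-1})\ge0$, so monotonicity is preserved.

For the last assertion, take $\omega(\tau)=(\log(e/\tau))^{-1/2}$ on $(0,1]$, with $\omega(0)=0$ and $\omega=1$ on $[1,\infty)$. Since $\tau\omega'/\omega\le\frac12$, this choice is allowed. Let $\psi(r)=e^{-1/r}$ for $r>0$ and $\psi(r)=0$ otherwise, and set

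$$B_-(\tau,u)=\tau^\alpha\omega\,u,\qquad B_+(\tau,u)=\tau^\alpha\omega\,u-\psi(\omega-u).$$

Then (ii) holds for every $m$, and $B_-$ satisfies (4.3).

For $B_+$, the left side of (4.2) equals $\tau^\alpha\omega r+\psi(r)$. If $r\le\omega/2$, the first term is at least $2\tau^\alpha r^2$. If $\omega/2\le r\le\omega$, then for small $\tau$

$$\psi(r)\ge\exp\big(-2\sqrt{\log(e/\tau)}\big)\ge2\tau^\alpha\ge2\tau^\alpha r^2.$$

So (4.2) holds with $\theta_1=2$, and the two lemmas apply with $\theta=\frac32$. □

Under the assumptions of [12], therefore, no condition that uses $b$ only through its values and $(y,u)$-derivatives along $(\bar y,\bar u)$ can be both necessary for quadratic growth and sufficient for local optimality.

**Remark 1** *Let $k=(t-s)^{-\alpha}$ and $2+\alpha\le m<2+\alpha/(1-\alpha)$. Then $c$ can be taken constant in Theorem 1.*

To see this, put $\varphi(t)=c(t)-c(0)$ and

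$$e(t)=\frac{\sin\pi\alpha}{\pi}\int_0^t(t-s)^{\alpha-1}\varphi'(s)\,ds.$$

With $\beta=\alpha/(m-2)\in(1-\alpha,1]$ we have $|\varphi'(s)|\le(t-s)^{\beta-1}$, so $e$ is bounded. Abel's inversion formula gives $Ke=\varphi$. Replacing $b_\pm$ by $b_\pm+e$ and $c$ by $c(0)$ changes neither the widths nor the costs.

# 5 The exact order

We now show that the exponent in Theorem 1 is the largest possible one. The examples also have two degenerate features: the bottleneck closes, and $\bar b_u$ is not bounded away from zero. Both turn out to be necessary.

**Theorem 2** *Let $(\tilde P)$ arise from (P) by replacing $b$ with a function $\tilde b$ that satisfies (A1) and $\tilde b-b=o(\Delta^m)$. Then $g(\tilde P)=g(P)$ in each of the following cases:*

*(a) (H$_\sigma$) and (SL) hold, and $m=2+\alpha/\sigma$;*

*(b) $\bar w>0$ on $[0,T]$, and $m=2$;*

*(c) $\bar b_u\ge\beta$ a.e. for some $\beta>0$, and $m=2$.*

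**Proof:** The functions $b,\tilde b$ and their first derivatives agree along $(\bar y,\bar u)$. The hypotheses are therefore symmetric, and it suffices to prove $g(\tilde P)\le g(P)$.

Fix a small $\eta\in(0,\frac12)$. Let $(y,u)$ be admissible for (P), with $\varepsilon$ sufficiently small depending on $\eta$. We shall construct an admissible control $\tilde u$ of $(\tilde P)$ such that

$$\begin{gathered}\|\tilde u-\bar u\|_\infty\le C\varepsilon,\qquad\|\tilde u-u\|_2\le C\eta\|h\|_2,\\ \big|\tilde J(\tilde u)-J(\bar u)-\zeta\,(J(u)-J(\bar u))\big|\le C\eta\|h\|_2^2,\end{gathered}\tag{5.1}$$

where $\zeta\in\{1,1-\eta\}$ and $C$ is independent of $\eta$. The quotients $Q,\tilde Q$ of Definition 1 then satisfy $\tilde Q=(1+O(\eta))(Q+O(\eta))$. Letting first $\varepsilon\to0$ and then $\eta\to0$ proves the claim.

**Cases (a) and (b).** Let $\tilde S$ be the control-to-state map of $(\tilde P)$. The map

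$$v\mapsto\min\{u,(c+\gamma\tilde S(v))_+\}$$

sends $\{v\in L^\infty:0\le v\le u\}$ into itself. By (2.1) and Lemma 1, one of its iterates is a contraction. Let $\hat u$ be its fixed point, and put $\hat y=\tilde S(\hat u)$ and $\hat w=c+\gamma\hat y$.

Since $u=\min\{u,w_+\}$, we have $|\hat u-u|\le\gamma|\hat y-y|$. Subtracting the state equations gives

$$|\hat y-y|\le CR|\hat y-y|+C\eta R(\Delta^m).$$

By Lemma 1,

$$|\hat u-u|+|\hat y-y|\le C\eta R(\Delta^m).\tag{5.2}$$

Taking the $L^\infty$, $L^2$ and $L^1$ norms and using (2.2), we see that $\hat u$ satisfies the estimates (5.1) with $\zeta=1$. In case (b), $\hat w>0$ for small $\varepsilon$. Then $\hat u$ is admissible and we are done.

In case (a), Lemma 2 and (5.2) yield, for small $\eta$,

$$\hat w\ge w-C_1\eta\,(w+\|h\|_2^2)\ge-C_1\eta\|h\|_2^2.$$

Put $\Phi(v)=c+\gamma\tilde S(v)-v$. Since $\hat u\le\hat w_+$, we get $\Phi(\hat u)\ge-C_1\eta\|h\|_2^2$. This violation is removed by the usual step in the Slater direction (cf. Robinson [11]). Set

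$$\lambda=\frac{2C_1\eta}{\rho}\|h\|_2^2,\qquad\tilde u=(1-\lambda)\hat u+\lambda(\bar u+d)\ge0.$$

The map $\Phi$ is $C^1$ on $L^\infty$, and $\Phi(\bar u)+\Phi'(\bar u)d\ge\rho$. Hence, for small $\varepsilon$,

$$\Phi(\tilde u)=(1-\lambda)\Phi(\hat u)+\lambda\big(\Phi(\bar u)+\Phi'(\bar u)d+o(1)\big)\ge-C_1\eta\|h\|_2^2+\frac{\lambda\rho}{2}=0.$$

So $\tilde u$ is admissible. Because $\|\tilde u-\hat u\|_\infty\le C\eta\|h\|_2^2$, the estimates (5.1) persist.

**Case (c).** Put $v=h-\gamma z=(\bar w-\bar u)-(w-u)$. From (2.1) and Lemma 1 we get $|z|\le CR|v|$. The Cauchy–Schwarz inequality gives $\Delta^2\le C(v^2+R(v^2))$, and since $R^2\le CR$,

$$K(\Delta^2)\le CK(v^2).\tag{5.3}$$

With a constant $M$ to be chosen, define

$$(y_\eta,u_\eta)=\eta(\bar y,\bar u)+(1-\eta)(y,u),\qquad\tilde u=u_\eta+M\eta v^2\ge0,\qquad\tilde y=\tilde S(\tilde u).$$

The error bound for linear interpolation and the hypothesis on $\tilde b$ show that

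$$y_\eta=y_0+K\big(\tilde b(\cdot,y_\eta,u_\eta)+r\big),\qquad|r|\le C\eta\Delta^2.$$

For small $\varepsilon$ we have $\tilde b(\cdot,y_\eta,\tilde u)-\tilde b(\cdot,y_\eta,u_\eta)\ge\frac12\beta M\eta v^2$. Also $\tilde b(\cdot,\tilde y,\tilde u)-\tilde b(\cdot,y_\eta,\tilde u)=\phi\,(\tilde y-y_\eta)$ with a bounded function $\phi\ge0$. By (5.3),

$$\tilde y-y_\eta\ge K\big(\phi\,(\tilde y-y_\eta)\big)+\eta\big(\tfrac12\beta M-C_2\big)K(v^2),$$

where $C_2$ is independent of $M$ and $\eta$. Take $M=2C_2/\beta$. Lemma 1, applied to $(\tilde y-y_\eta)_-$, shows $\tilde y\ge y_\eta$. Therefore

$$c+\gamma\tilde y-\tilde u\ge\eta(\bar w-\bar u)+(1-\eta)(w-u)-M\eta v^2\ge\eta|v|(1-M|v|)\ge0,$$

and $\tilde u$ is admissible.

The same decomposition gives $|\tilde y-y_\eta|\le C\eta R(\Delta^2)$. Thus

$$F(\tilde y,\tilde u)=F(y_\eta,u_\eta)+O(\eta\|h\|_2^2)=\eta J(\bar u)+(1-\eta)J(u)+O(\eta\|h\|_2^2).$$

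Together with $|\tilde u-u|\le C\eta\Delta$, this is (5.1) with $\zeta=1-\eta$. □

Only values $u\ge0$ enter the problem. Call $b$ *smooth* if it is $C^\infty$ in $(y,u)\in\mathbb R\times[0,\infty)$, with each derivative bounded on bounded sets uniformly in $t$.

**Corollary 1** *Consider problems with smooth $b$ that satisfy (H$_\sigma$) and (SL), and let $N=\lfloor2+\alpha/\sigma\rfloor$. For fixed remaining data, the derivatives of $b$ of orders $0,\dots,N$ along $(\bar y,\bar u)$ determine $g(P)$. If $N\ge3$, those of orders $0,\dots,N-1$ do not even determine local optimality, also when bounded multipliers exist.*

**Proof:** If the derivatives up to order $N$ agree, then $\tilde b-b=O(\Delta^{N+1})=o(\Delta^{2+\alpha/\sigma})$, and Theorem 2(a) applies. For the second claim, use Theorem 1 with $m=N$ and note that $\alpha/(N-2)\ge\sigma$. □

For $\sigma=1-\alpha$ the order is $1+\lfloor1/(1-\alpha)\rfloor$. It equals $2$ for $\alpha<\frac12$, equals $3$ for $\frac12\le\alpha<\frac23$, and tends to infinity as $\alpha\to1$.

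By Remark 1, the exponent $m=2+\alpha/(1-\alpha)$ in Theorem 2(a) cannot be lowered even for constant $y_0,c,\gamma$. For data smoother than $C^{0,1-\alpha}$, we do not decide the effect of perturbations of exactly this order.

# 6 Second order sufficiency for finitely additive multipliers

**Theorem 3** *(a) Assume (H$_\sigma$) with $\sigma>\alpha$, and let $b''$ be locally Lipschitz in $(y,u)$, uniformly in $t$. If (FON) and (SSC) hold with $p\in C[0,T]^*$ and $\mu_i\in(L^\infty)^*$, then $g(P)>0$.*

*(b) For every kernel satisfying (A2) there is a problem with $y_0=-1$, $\gamma=1$, $c=1+(T-t)^\alpha$, and with $f,b$ independent of $y$ and polynomial in $u$, such that (A1), (SL) and (FON) hold, $L''[z,h]^2\ge\delta\|h\|_2^2$ for all $(z,h)$ with some $\delta>0$, and yet $g(P)<0$.*

The data in (b) satisfy (H$_\sigma$) for every $\sigma\le\min\{\alpha,1-\alpha\}$. So the restriction $\sigma>\alpha$ in (a) is sharp.

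**Proof of (a):** Here $\alpha<\frac12$. Hence $\Pi\in L^2$, the operator $R$ maps $L^2$ into $L^\infty$, and $\|z\|_\infty\le C\|h\|_2$. By (2.2) and (2.3), $\Delta\le\min\{C\varepsilon,\bar w\}+C\|h\|_2$. With $\eta=\varepsilon^{1-\alpha/\sigma}$, Lemma 3 gives

$$\Pi\Delta\le C\eta+C\|h\|_2\,\Pi.\tag{6.1}$$

It follows that $\int_0^T\Pi\Delta^3\,dt\le C(\eta+\varepsilon)\|h\|_2^2$. This controls the contribution of $b$ to the Taylor remainder of $L$. By (FON),

$$J(u)-J(\bar u)=\tfrac12L''[z,h]^2+\langle\mu_1,u\rangle+\langle\mu_2,w-u\rangle+o(\|h\|_2^2).\tag{6.2}$$

By (3.3), $\bar u=0$ a.e. on $A_1$ and $\bar u=\bar w$ a.e. on $A_2$. Put $v=h$ on $A_1$, $v=h-\gamma z$ on $A_2$, and $v=0$ elsewhere. Then $|v|\le C\Delta$, and the two multiplier terms in (6.2) add up to at least $\delta_0\|v\|_1$.

We split $h$ as in [12, Section 4]. Let $h_0\in L^\infty$ solve

$$h_0=\chi_{[0,T]\setminus(A_1\cup A_2)}\,h+\chi_{A_2}\gamma S'h_0.$$

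The Neumann series for this equation converges by (2.2) and Lemma 1, and (SSC) applies to $h_0$. The differences $h_1=h-h_0$ and $z_1=z-S'h_0$ satisfy

$$h_1=v+\chi_{A_2}\gamma z_1,\qquad|z_1-S'h_1|\le CR(\Delta^2).$$

Lemma 1 gives $|z_1|\le CR(|v|+\Delta^2)$. Hence

$$|h_1|+|z_1|\le|v|+CD,\qquad D:=\|v\|_2+\varepsilon\|h\|_2\le C\|h\|_2.$$

We apply (6.1) to the term $\Pi\Delta|v|$ and the Cauchy–Schwarz inequality to the others, and find

$$\big|L''[z,h]^2-L''[S'h_0,h_0]^2\big|\le C\int_0^T\Pi\,(\Delta+\|h\|_2)(|v|+D)\,dt\le C\eta\|v\|_1+CD\|h\|_2.$$

Also $\|h_0\|_2^2\ge\|h\|_2^2-CD\|h\|_2$. From $\|v\|_2^2\le C\varepsilon\|v\|_1$ we get $D\|h\|_2\le C\sqrt\varepsilon\,(\|h\|_2^2+\|v\|_1)$. Inserting these bounds and (SSC) into (6.2) yields

$$J(u)-J(\bar u)\ge\big(\tfrac\delta2-o(1)\big)\|h\|_2^2+(\delta_0-o(1))\|v\|_1.$$

Thus $g(P)\ge\delta/2$. □

**Proof of (b):** Let $I=[0,T/2]$ and $\bar u=\frac12(T/2)^\alpha\chi_I$. With $\theta>0$ to be chosen, set

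$$b=\begin{cases}u-\bar u&\text{on }I,\\u^3&\text{on }(T/2,T],\end{cases}\qquad f=\chi_I\,k(T,t)(u-\bar u)+\theta(u-\bar u)^2.$$

Then $\bar y=-1$, $\bar w=(T-t)^\alpha$ and $0\le\bar u\le\bar w/2$. The function $\bar w/4+K\bar u/2$ is continuous and positive on $[0,T]$. Hence (SL) holds with $d=\bar u/2+\rho$ and small $\rho$.

Define $\langle\nu,\psi\rangle$ as a Banach limit of the means of $\psi$ over $[T-T/n,T]$. Then $\nu\ge0$, and $\langle\nu,\psi\rangle=\psi(T)$ if $\psi$ is continuous at $T$. The relations (3.1)–(3.3) hold with $\mu_1=\mu_2=\nu$ and $p$ the Dirac measure at $T$. Since $b''$ vanishes along the reference pair, $L''[z,h]^2=2\theta\|h\|_2^2$.

For small $\ell$, let $h=-\xi$ on $I$, $h=\ell^\alpha/2$ on $[T-2\ell,T-\ell]$, and $h=0$ elsewhere. For $t\ge T-\ell$, the cubic term contributes to $z(t)$ at least

$$(\min a)\,(2\ell)^{-\alpha}\cdot\ell\cdot\frac{\ell^{3\alpha}}{8}=:c_1\ell^{1+2\alpha}.$$

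Choose $\xi=c_1\ell^{1+2\alpha}/\|K1\|_\infty$. Then $z\ge0$ on $(T-\ell,T]$, where $u=0$. On $[0,T-\ell]$ we have $z\ge-c_1\ell^{1+2\alpha}$ and $\bar w\ge\ell^\alpha$, so $w\ge\bar w/2\ge u\ge0$ for small $\ell$. Thus $u=\bar u+h$ is admissible.

With a constant $c_2>0$ independent of $\theta$ and $\ell$,

$$J(u)-J(\bar u)=-c_2\ell^{1+2\alpha}+\theta\|h\|_2^2,\qquad\|h\|_2^2=\big(\tfrac14+o(1)\big)\ell^{1+2\alpha}.$$

Hence $g(P)\le\theta-4c_2$, which is negative for small $\theta$. □

**Remark 2** *If $u^3$ is replaced by $0$ in this example, then $w(T)\ge0$ gives $J(u)-J(\bar u)\ge\theta\|h\|_2^2$ for all admissible $u$. So a cubic term can destroy local optimality even in a strongly convex linear-quadratic problem satisfying (SL).*

# 7 Application to boundary control of the heat equation

Consider the state equation of [12, Section 5],

$$\vartheta_t=\vartheta_{xx}\ \text{ in }(0,T)\times(0,1),\qquad\vartheta(0,\cdot)=\vartheta^0,$$

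$$\vartheta_x(t,0)=0,\qquad\vartheta_x(t,1)=b(t,\vartheta(t,1),u(t)),$$

with the cost and constraints of (P) for $y=\vartheta(\cdot,1)$. The Green's function reduces it to our integral equation with $k(t,s)=G(t-s)$. By Poisson summation,

$$G(r)=1+2\sum_{n\ge1}e^{-n^2\pi^2r}=\frac1{\sqrt{\pi r}}\sum_{n\in\mathbb Z}e^{-n^2/r}.$$

So (A2) holds with $\alpha=\frac12$. If $\vartheta^0$ is Lipschitz, even periodic extension shows that $y_0\in C^{0,1/2}$, and $\vartheta^0=-1$ gives $y_0=-1$.

The sign of $b_y$ was used only in Theorem 2(c), and all our examples have $b_y=0$. The next statement therefore also holds under the condition $b_y\le0$, which [12] imposes for this application.

**Corollary 2** *Consider the heat problem with Lipschitz $\vartheta^0$, with $c,\gamma\in C^{0,1/2}$, with smooth $b$, and with (SL). For fixed remaining data, the derivatives of $b$ up to order three along the reference pair determine the growth constant. Those up to order two do not determine local optimality, even if bounded multipliers exist. With multipliers in $(L^\infty)^*$, (FON) and (SSC) do not imply local optimality. If $c$ is merely continuous, all derivatives of $b$ together do not determine local optimality.*

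**Proof:** Apply Corollary 1, Theorem 3(b) and Theorem 1 with $\alpha=\sigma=\frac12$. □

For the second assertion, the example is explicit. Take $\vartheta^0=-1$, $\gamma=1$, $c=1+\sqrt{T-t}$ and $\theta=\frac54$ in Section 4. On the final interval, where $\bar u=\sqrt{T-t}$, the boundary fluxes for $u\ge0$ are

$$b_-=u^3-\bar u^3,\qquad b_+=u^3-\bar u^3+(u-\bar u)^3.$$

With $b_+$, the control $\bar u$ is the unique global minimizer and quadratic growth holds. With $b_-$, it is not a local minimizer.
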